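\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\title{\bf Subanalyticity of the value function for affine control
systems with quadratic cost: a proof by exact penalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]

\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wto}{\rightharpoonup}

\begin{document}
\maketitle

\begin{abstract}
\noindent A theorem of Tr\'elat says that the value function $S$ of an
analytic affine control system with quadratic cost is continuous and
subanalytic away from the end-points of abnormal minimizers. We give a
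short proof. Replacing the end-point constraint by a distance penalty
yields approximations of $S$ which are Lipschitz and subanalytic, whether
or not abnormal minimizers exist. One passage to the limit then shows
that, near a point reached by no abnormal minimizer, $S$ equals one of
these approximations. Neither the implicit function theorem nor the
maximum principle is used, and continuity needs no separate proof.
\end{abstract}

\paragraph{Key words:} value function, subanalytic sets, exact penalty,
abnormal minimizers, affine control systems.

\section{Introduction}
Let $f_0,\dots,f_m$ be analytic vector fields on $\R^n$, and let $T>0$.
To a control $u\in L^2=L^2([0,T],\R^m)$ we attach the \emph{affine system}
and the \emph{cost}
\begin{equation}\label{syst}
\dot x=f_0(x)+\sum_{i=1}^m u_if_i(x),\quad x(0)=0,
\qquad\qquad C(u)=\int_0^T|u(t)|^2dt .
\end{equation}
Solutions may blow up, and we write $\Omega$ for the set of controls whose
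trajectory $x_u$ exists on all of $[0,T]$. On $\Omega$ we have the
\emph{end-point mapping} $E(u)=x_u(T)$, with image $Acc(T)$. The
\emph{value function} is
$$S(y)=\inf\{C(u) : u\in\Omega,\ E(u)=y\}\in[0,+\infty].$$
A control $u\in\Omega$ is a \emph{minimizer} if $C(u)=S(E(u))$, and is
\emph{abnormal} if $dE(u)$ is not onto.

In sub-Riemannian geometry, Agrachev \cite{Ag} (see also Jacquet \cite{J})
derived subanalyticity from the absence of abnormal minimizers. Tr\'elat
\cite[Theorems 4.4 and 4.6]{T} obtained the corresponding theorem for
systems with drift, where even the continuity of $S$ may fail at the
end-point of an abnormal minimizer. For later developments and
applications, see \cite{T2,CJT}. Our purpose is to simplify the proof of
this theorem. The separate result of \cite{T} on tangency of level sets is
not discussed here.

The proof in \cite{T}, which follows the scheme of \cite{Ag}, uses the
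hypothesis in two successive stages. First, the implicit function theorem
makes $E$ open near each minimizer, and this leads to the continuity of
$S$. Next, the multiplier rule provides a Lagrange multiplier for each
minimizer, and these multipliers are shown to be bounded. The second stage
depends on the first, because one must know that a weak limit of
minimizers is a minimizer.

We replace both stages by one argument about the \emph{penalized value
function}
\begin{equation}\label{Sk}
S_k(y)=\inf_{u\in\Omega}\big(C(u)+2k\,|E(u)-y|\big),\qquad k=1,2,\dots
\end{equation}
This function is Lipschitz by its definition. The problem has no
constraint, and its first variation gives a normal multiplier of norm at
most $k$. So the two properties which had to be proved for $S$ are
automatic for $S_k$, and subanalyticity follows. It remains to see that
$S=S_k$ near a given point $a$, for some $k$. We look at the ball of
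radius $k^{-2}$ around $a$. It is so small that the Lipschitz bound alone
gives $S_k\leq S(a)+2/k$ on it, and this inequality takes the place of the
continuity of $S$. If equality failed on each of these balls, the
penalized minimizers would accumulate at an abnormal minimizer ending at
$a$ (Proposition \ref{exact}). The preparatory work is also shorter: all
the properties of $E$ that we need, which in \cite[Section 3]{T} take four
Gronwall estimates and a second order expansion, are read off from one
classical lemma.

The tools are not new. The reduction to a compact set of initial adjoint
vectors and the use of the weak topology come from \cite{Ag,T}. Exact
penalization is due to Eremin and Zangwill; see Burke \cite{Bu} for its
history and its relation to value functions, and Dolgopolik \cite{D} for
terminal constraints in optimal control. Normalizing the multipliers of
penalized problems and passing to the limit is a device of McShane
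\cite{McS}; for its link with exactness, see Bertsekas and Ozdaglar
\cite{BO}. In variational analysis $S_k$ is called a Pasch--Hausdorff
envelope of $S$ \cite[Chapter 9]{RW}. Lipschitz regularity, which we get
along the way, is also known under hypotheses of this kind: Cannarsa and
Rifford \cite{CR} prove semiconcavity. What I have not found in the
literature is the use of (\ref{Sk}) to prove subanalyticity.

Section 2 fixes the terminology on subanalytic sets and normal extremals.
Section 3 deals with the end-point mapping. In Section 4 we study $S_k$
and deduce the theorem, its corollary on level sets and its global form.


\section{Preliminaries}
All finite dimensional norms are Euclidean, a star denotes the adjoint of
a linear map, and $\wto$ denotes weak convergence. We set $u_0\equiv1$ for
every control $u$, and
$$B_r=\{u\in L^2 : C(u)\leq r\}.$$
We shall often use that a bounded sequence $(u^j)$ in $L^2$ has a weakly
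convergent subsequence, and that $u^j\wto u$ implies
$C(u)\leq\liminf C(u^j)$.

\subsection{Subanalytic sets}
\begin{defi}
A set $X\subset\R^N$ is \emph{semi-analytic} if, near each point of
$\R^N$, it is a finite union of sets given by finitely many analytic
equations and inequalities. It is \emph{subanalytic} if each point of
$\R^N$ has a neighborhood $U$ such that $X\cap U$ is the projection of a
bounded semi-analytic subset of some $\R^{N'}\times\R^N$. A function is
subanalytic on $K\subset\R^n$ if its graph over $K$ is subanalytic in
$\R^{n+1}$.
\end{defi}

The only facts we quote are the following (see \cite{Ga} and
\cite[Section 3]{BM}): finite unions, finite intersections, closures and
complements of subanalytic sets are subanalytic, and so are their inverse
images under analytic maps $\R^{N'}\to\R^N$. In particular the boundary of
a subanalytic set is subanalytic. The next lemma is an easy case of a
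general principle of Tamm \cite{Ta}.

\begin{lem}\label{cones}
Let $A\subset\R^n$ be nonempty, compact and semi-analytic. Let $c$ and $e$
be analytic near $A$, with values in $\R$ and $\R^n$, and let $k>0$. Then
$$\sigma(y)=\min_{q\in A}\big(c(q)+2k\,|e(q)-y|\big)$$
is Lipschitz on $\R^n$, and its epigraph and its graph are subanalytic.
\end{lem}

\begin{proof}
A minimum of $2k$-Lipschitz functions is $2k$-Lipschitz. The epigraph of
$\sigma$ is the projection of the semi-analytic set
$$\{(q,y,s) : q\in A,\ s\geq c(q),\ (s-c(q))^2\geq4k^2|e(q)-y|^2\},$$
in which $q$ is bounded. Hence it is subanalytic. Since $\sigma$ is
continuous, its graph is the boundary of its epigraph.
\end{proof}

\subsection{Normal extremals}
We complete the system by its adjoint equation:
\begin{equation}\label{lift}
\dot x=\sum_{i=0}^m u_if_i(x),\qquad
\dot p=-\sum_{i=0}^m u_i\,df_i(x)^*p .
\end{equation}
This is again an affine system, now on $\R^{2n}$. The second equation is
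linear in $p$. So for $u\in\Omega$ and $\lambda\in\R^n$ there is a unique
solution $(x_u,p_{u,\lambda})$ on $[0,T]$ with $p_{u,\lambda}(T)=\lambda$.
Put
$$h(x,p)=\big(\langle p,f_1(x)\rangle,\dots,\langle p,f_m(x)\rangle\big).$$
The substitution $u=h(x,p)$ turns (\ref{lift}) into an autonomous analytic
differential equation, whose solutions are the \emph{normal extremals}.

\begin{defi}\label{param}
Let $D$ be the set of $q\in\R^n$ for which the normal extremal $(x,p)$
starting at $(0,q)$ exists on $[0,T]$. For $q\in D$ we denote by
$\Phi(q)=h(x(\cdot),p(\cdot))\in\Omega$ its control, and we set
$$e(q)=x(T)=E(\Phi(q)),\qquad \ell(q)=p(T),\qquad c(q)=C(\Phi(q)).$$
\end{defi}

The flow of an analytic vector field is analytic on an open domain. Thus
$D$ is open and $e,\ell,c$ are analytic on $D$ (for $c$, add the equation
$\dot s=|h(x,p)|^2$).


\section{Regularity of the end-point mapping}
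The results of this section are known. We obtain them by applying one
lemma to three affine systems.

\subsection{Continuity}
\begin{lem}\label{ode}
Let $g_0,\dots,g_d$ be smooth vector fields on $\R^N$, let
$u\in L^2([0,T],\R^d)$, and let $z$ solve $\dot z=\sum_{i=0}^d u_ig_i(z)$
on $[0,T]$. Let $t_0\in[0,T]$, $\zeta_j\to z(t_0)$ and $u^j\wto u$. Then
for large $j$ the solution $z_j$ with control $u^j$ and $z_j(t_0)=\zeta_j$
exists on $[0,T]$, and $z_j\to z$ uniformly.
\end{lem}

\begin{proof}
Assume first that the $g_i$ have compact support. Then every $z_j$ exists
on $[0,T]$ and $(\dot z_j)$ is bounded in $L^2$. By the Cauchy--Schwarz
inequality and Ascoli's theorem, $(z_j)$ is relatively compact for uniform
convergence. Suppose a subsequence tends to $\bar z$. In
$$z_j(t)=\zeta_j+\sum_{i=0}^d\int_{t_0}^t u^j_i\,g_i(z_j)\,ds,$$
one factor of each product converges weakly and the other uniformly. So
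$\bar z$ solves the same Cauchy problem as $z$, and $\bar z=z$ by
uniqueness. Hence $z_j\to z$.

In general, multiply the $g_i$ by a smooth compactly supported function
equal to $1$ on a neighborhood of $z([0,T])$. By the first case, the
modified solutions stay in this neighborhood for large $j$, so they solve
the original equation.
\end{proof}

\begin{prop}\label{cont}
Let $u^j\wto u\in\Omega$ and $\lambda_j\to\lambda$. Then $u^j\in\Omega$
for large $j$, and $(x_{u^j},p_{u^j,\lambda_j})\to(x_u,p_{u,\lambda})$
uniformly. In particular $E(u^j)\to E(u)$, and $\Omega$ is open in $L^2$.
\end{prop}

\begin{proof}
Apply Lemma \ref{ode} to (\ref{syst}) with $t_0=0$, and then to
(\ref{lift}) with $t_0=T$.
\end{proof}

\subsection{Differentiability}
\begin{prop}\label{diff}
The mapping $E$ is Fr\'echet differentiable on $\Omega$, and
$$dE(u)^*\lambda=h(x_u,p_{u,\lambda})\qquad(u\in\Omega,\ \lambda\in\R^n).$$
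\end{prop}

\begin{proof}
We use Hadamard's device of writing an equation for the difference
quotient. Fix $u\in\Omega$, let $v\in L^2$, and add to (\ref{syst}) the
equations $\dot\eps=0$ and
$$\dot w=\sum_{i=0}^m u_i\int_0^1df_i(x+s\eps w)\,w\,ds
+\sum_{i=1}^m v_if_i(x+\eps w),\qquad w(0)=0 .$$
This is an affine system with state $(x,w,\eps)$ and control $(u,v)$, and
$x_u+\eps w$ is the trajectory of $u+\eps v$. For $\eps=0$ the equation
for $w$ is linear. Its solution $w_v$ then exists on $[0,T]$, and
$Lv=w_v(T)$ is linear in $v$.

If $v^j\wto v$ and $0<\eps_j\to0$, Lemma \ref{ode} gives
$$Lv^j\to Lv\qquad\text{and}\qquad
\frac{E(u+\eps_jv^j)-E(u)}{\eps_j}\to Lv .$$
So $L$ is continuous. As every sequence of unit vectors has a weakly
convergent subsequence, we also get $E(u+\eps v)-E(u)-\eps Lv=o(\eps)$
uniformly for $\|v\|_{L^2}=1$. Thus $dE(u)=L$. Finally
$\frac{d}{dt}\langle p_{u,\lambda},w_v\rangle
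=\langle h(x_u,p_{u,\lambda}),v\rangle$, and integration over $[0,T]$
gives the formula.
\end{proof}

We record two consequences. By Proposition \ref{cont},
\begin{equation}\label{lim}
u^j\wto u\in\Omega,\ \ \lambda_j\to\lambda\quad\Longrightarrow\quad
dE(u^j)^*\lambda_j\to dE(u)^*\lambda\ \text{ in }L^2 .
\end{equation}
By Definition \ref{param}, for $u\in\Omega$ and $\lambda\in\R^n$,
\begin{equation}\label{normal}
u=dE(u)^*\lambda\quad\Longleftrightarrow\quad
(u,\lambda)=(\Phi(q),\ell(q))\ \text{ for some }q\in D,
\end{equation}
and in that case $q=p_{u,\lambda}(0)$.


\section{The value function and its level sets}
In 4.1 and 4.2 we fix $R>0$ such that $B_R\subset\Omega$. The function
$S_k$ defined by (\ref{Sk}) is then finite and $2k$-Lipschitz on $\R^n$,
and $S_k\leq S$.

\subsection{The penalized value function}
Here nothing is assumed about abnormal minimizers.

\begin{lem}\label{pen}
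If $S_k(y)<R$, the infimum in (\ref{Sk}) is attained at some $u\in B_R$.
Moreover $u=dE(u)^*\lambda$ for some $\lambda$ with $|\lambda|\leq k$, and
with $|\lambda|=k$ if $E(u)\neq y$.
\end{lem}

\begin{proof}
A minimizing sequence eventually lies in $B_R$, so a subsequence converges
weakly to some $u\in B_R$. By Proposition \ref{cont}, $u$ attains the
infimum and is interior to $\Omega$.

If $E(u)\neq y$, the penalized cost is differentiable at $u$. Its gradient
vanishes, which is the claim with $\lambda=k\,(y-E(u))/|y-E(u)|$.

If $E(u)=y$, compare $u$ with $u\pm\eps v$ and let $\eps\to0^+$. This
gives $|\langle u,v\rangle_{L^2}|\leq k\,|dE(u)v|$ for all $v\in L^2$. So
$dE(u)v\mapsto\langle u,v\rangle_{L^2}$ is a well defined linear form of
norm at most $k$ on $\mathrm{Im}\,dE(u)\subset\R^n$. Take for $\lambda$
the vector of this subspace which represents it.
\end{proof}

\begin{prop}\label{sub}
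The set $A_k=\{q\in D : c(q)\leq R,\ |\ell(q)|\leq k\}$ is nonempty,
compact and semi-analytic. Wherever $S_k<R$, the function $S_k$ agrees
with the Lipschitz subanalytic function
$$\sigma_k(y)=\min_{q\in A_k}\big(c(q)+2k\,|e(q)-y|\big).$$
\end{prop}

\begin{proof}
The zero control is in $\Omega$, so $0\in A_k$. Let $(q_j)$ be a sequence
in $A_k$. Along a subsequence, $\Phi(q_j)\wto u\in B_R$ and
$\ell(q_j)\to\lambda$ with $|\lambda|\leq k$. By (\ref{normal}) and
(\ref{lim}) we have $u=dE(u)^*\lambda$, so that $q=p_{u,\lambda}(0)$
belongs to $A_k$. By Proposition \ref{cont}, $q_j\to q$. Thus $A_k$ is a
compact subset of the open set $D$. Being defined there by analytic
inequalities, it is semi-analytic in $\R^n$, and Lemma \ref{cones} applies
to $\sigma_k$.

Now $\sigma_k(y)$ is the minimum of the penalized cost over
$\Phi(A_k)\subset\Omega$. If $S_k(y)<R$, then by Lemma \ref{pen} and
(\ref{normal}) this set contains a control which attains $S_k(y)$.
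\end{proof}

\subsection{Exactness of the penalization}
This is the only step in which abnormal minimizers play a role.

\begin{prop}\label{exact}
Suppose that $S(a)<R$ and that no abnormal minimizer ends at $a$. Then,
for all large $k$, we have $S=S_k<R$ on the ball $|y-a|\leq k^{-2}$.
\end{prop}

\begin{proof}
On this ball $S_k\leq S_k(a)+2/k\leq S(a)+2/k$, which is less than $R$ for
large $k$. Suppose that, for infinitely many $k$, the ball contains a
point $y_k$ with $S_k(y_k)<S(y_k)$. Let $u^k$ and $\lambda_k$ be given by
Lemma \ref{pen} at $y_k$, so that
\begin{equation}\label{key}
C(u^k)+2k\,|E(u^k)-y_k|=S_k(y_k)\leq S(a)+2/k .
\end{equation}
Since $C(u^k)<S(y_k)$, we have $E(u^k)\neq y_k$, and therefore
$|\lambda_k|=k$. Along a subsequence, $u^k\wto u\in B_R$ and
$\lambda_k/k\to\mu$ with $|\mu|=1$. By (\ref{key}), $C(u)\leq S(a)$ and
$E(u)=\lim E(u^k)=a$. So $u$ is a minimizer ending at $a$. By (\ref{lim}),
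$$dE(u)^*\mu=\lim dE(u^k)^*\frac{\lambda_k}{k}=\lim\frac{u^k}{k}=0 .$$
Hence $u$ is abnormal, a contradiction.
\end{proof}

\subsection{Regularity of the value function}
Write $M_r(T)=\{S=r\}$ and $M_{\leq r}(T)=\{S\leq r\}$. The three
statements below are those of \cite{T}, with the same numbers. There, $r$
and $T$ are taken small to ensure that $B_r\subset\Omega$; we assume only
this inclusion.

\begin{thm}\label{main}
Assume $B_r\subset\Omega$. Let $K\subset M_{\leq r}(T)$ be compact and
subanalytic, and assume that no abnormal minimizer ends in $K$. Then the
value function is continuous and subanalytic on $K$. More precisely, each
point of $K$ has a neighborhood in $\R^n$ on which $S$ agrees with a
function of the form considered in Lemma \ref{cones}.
\end{thm}

\begin{cor}\label{levels}
Assume that $B_{r_0}\subset\Omega$ and that no abnormal minimizer ends in
$M_{\leq r_0}(T)$. Then $M_r(T)$ and $M_{\leq r}(T)$ are subanalytic in
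$\R^n$ for $0\leq r\leq r_0$.
\end{cor}

\begin{thm}\label{global}
Assume that $\Omega=L^2$ and that no minimizer is abnormal. Then $Acc(T)$
is open, $S:\R^n\to[0,+\infty]$ is continuous, and $S$ is subanalytic on
every compact subanalytic set $K\subset Acc(T)$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{main}]
There is $R>r$ with $B_R\subset\Omega$. Otherwise we could find controls
$u^j\notin\Omega$ with $C(u^j)\leq r+1/j$, and a subsequence would
converge weakly to a point of $B_r\subset\Omega$, against Proposition
\ref{cont}.

Let $a\in K$. By Propositions \ref{exact} and \ref{sub}, there are $k$ and
a neighborhood $V$ of $a$ on which $S=S_k=\sigma_k$. So $S$ is Lipschitz
on $V$. Inside $V\times\R$, the graph of $S$ over $K$ coincides with the
subanalytic set $(K\times\R)\cap\mathrm{graph}\,\sigma_k$. Over the open
set $\R^n\setminus K$ it is empty. Subanalyticity is a local property, so
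the theorem is proved.
\end{proof}

\begin{proof}[Proof of Corollary \ref{levels}]
The set $M_{\leq r}(T)$ is closed whenever $B_r\subset\Omega$. Indeed, let
$y_j\to y$ with $S(y_j)\leq r$, and choose $u^j$ with $E(u^j)=y_j$ and
$C(u^j)\leq r+1/j$. A subsequence converges weakly to some $u\in B_r$, and
$E(u)=y$ by Proposition \ref{cont}.

It is therefore enough to work near a point $a\in M_{\leq r}(T)$. By
Theorem \ref{main} with $K=\{a\}$, we have $S=\sigma$ near $a$, with
$\sigma$ as in Lemma \ref{cones}. There the two sets are the inverse
images, under $y\mapsto(y,r)$, of the graph and the epigraph of $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{global}]
For $a\in Acc(T)$, Theorem \ref{main} with $K=\{a\}$ and $r>S(a)$ shows
that $S$ is finite and continuous near $a$. So $Acc(T)$ is open. Moreover
each compact $K\subset Acc(T)$ lies in some $M_{\leq r}(T)$, and Theorem
\ref{main} applies to $K$ if it is subanalytic. If $a\notin Acc(T)$, then
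$a$ lies outside each of the closed sets $M_{\leq r}(T)$, which means that
$S(y)\to+\infty$ as $y\to a$.
\end{proof}

\end{document}
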